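\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\hN}[1]{\mathsf{h}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[A short proof of analytical confidence intervals]{A short proof of the analytical confidence intervals for the number of distinct objects in a data stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of Aletti's confidence intervals for the number $F_0$ of distinct objects in a stream processed by a Flajolet--Martin algorithm. The proof applies Chebyshev's covariance inequality twice: once to compare a register with a Gumbel variable, and once to separate the registers. It yields the original tail bounds for every $F_0$ and every size of the memory. It also closes a gap in the original argument, which controls only the deviations from a conditional mean. The printed statement needs three small corrections, and we show that it is false without them.
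\end{abstract}
\maketitle

\section{Introduction}
A data stream is read once and is usually too long to be stored. The number $F_0$ of its distinct objects must therefore be estimated from a small summary. A confidence interval for $F_0$ is most useful when its level does not rest on an asymptotic approximation, since one does not know beforehand whether $F_0$ is large.

\subsubsection*{State of the art.}
Counting by hash functions goes back to Flajolet and Martin \cite{FM85}. In LogLog \cite{DF03} and HyperLogLog \cite{FFGM07} the objects are spread over several registers, each of which keeps a maximum, and the analysis is asymptotic. {\L}ukasiewicz and Uzna\'nski \cite{LU20} use Gumbel hash values to obtain elementary bounds that hold with constant probability. Gerin \cite{Ge26} proves non-asymptotic exponential bounds for the harmonic mean used by HyperLogLog. He treats one tail by comparison with independent exponential variables, and the other by a concavity argument that leaves a correction term.

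For the arithmetic mean of the registers, Aletti \cite[Theorem~4.1]{Al19} gives intervals whose levels are the Chernoff bounds of independent Gumbel variables, whatever $F_0$ is. His proof, the only one we know, conditions on the numbers of objects in all the registers. It uses the product formula for the moment generating function of a maximum of exponential variables and the infinite product for $\Gamma$. The mean is then found by a binomial summation and studied through the Lerch transcendent.

\subsubsection*{Original contribution.}
We prove the theorem without these four tools. The distribution function of a register can be written down at once, with no conditioning. It gives the mean, and it shows that a Gumbel variable is the sum of a copy of the register and a remainder that moves in the same direction. Chebyshev's covariance inequality removes the remainder, and the same inequality removes the dependence between registers. Both tails are treated together, and directly about the true mean, which the argument in \cite{Al19} does not reach (see Section~\ref{sec:disc}).

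Our statement differs from the printed one in three places. The allowance for rounding is moved from the upper endpoint to the lower one, an empty register is read as $0$, and the two-sided level is $\alpha_++\alpha_--1$ instead of $\alpha_++\alpha_-$. The printed version fails on each of these points. The levels $\alpha_\pm$ and the range of the parameters are unchanged, and our allowance for rounding is smaller.

The algorithm, its coupling with exponential variables, the formula for the mean and the form of the levels are due to Aletti. The two uses of Chebyshev's inequality are instances of known principles. The first is that the dispersive order implies the convex order of the centered variables \cite[Section~3.B]{SS07}; see \cite{BT12} for a related use of exponential representations and association for order statistics. The second is the negative association of occupancy numbers \cite{JP83,DR98}. What we add is the observation that they apply here and give exactly Aletti's constants. We prove both instances in full.

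\subsubsection*{Organization of the paper.}
Sections~\ref{sec:par} and~\ref{sec:alg} fix the notation and recall the algorithm. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:disc} compares them with \cite{Al19}. Elementary facts on the special functions are collected in Appendix~\ref{app}.

\section{Parameters and statistics}\label{sec:par}
The stream contains $F_0\geq1$ distinct objects. Fix integers $c_0\geq1$ and $r_0,z_0\geq0$, and put
\[
p_0=2^{-r_0},\qquad a_0=2^{r_0}c_0,\qquad \lambda_0=\log 2 .
\]
Each of $c_0$ hash functions maps an object to a sequence of bits. As in \cite{Al19}, all these bits, over all hash functions and distinct objects, are independent and fair. From the $c$-th hash value of an object $o$ we read three independent statistics:
\begin{itemize}
\item $R(o,c)$, uniform on $\{1,\ldots,2^{r_0}\}$, from the first $r_0$ bits;
\item $Z(o,c)$, uniform on $\{0,\ldots,2^{z_0}-1\}$, from the next $z_0$ bits;
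\item $X(o,c)$, the position of the first $1$ among the remaining bits, so that $P(X=k)=2^{-k}$ for $k\geq1$.
\end{itemize}

We write $\gamma$ for Euler's constant, $\psi=\Gamma'/\Gamma$, and, for $0<p\leq1$ and $x\geq0$,
\begin{equation}\label{eq:h}
\hN{p}(x)=\int_0^1\frac{1-(1-p+pv)^x}{1-v}\,dv=\int_0^\infty\big[1-(1-pe^{-y})^x\big]\,dy ,
\end{equation}
where $v=1-e^{-y}$. The function $\hN{p}$ is an increasing bijection of $[0,\infty)$ (Appendix~\ref{app}). We set $\hN{p}^{-1}(y)=0$ for $y<0$. A maximum over the empty set is $0$.

\section{The algorithm}\label{sec:alg}
The memory consists of $a_0$ registers $(\mathbb{X}_{rc},\mathbb{Z}_{rc})$, initially equal to $(0,2^{z_0}-1)$. Among the objects with $R(o,c)=r$, register $(r,c)$ keeps the pair $(X,Z)$ with the largest $X$, and in case of a tie the one with the smallest $Z$. Repetitions of an object have no effect. A query returns
\begin{equation}\label{eq:Y}
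\mathcal{Y}=\frac1{a_0}\sum_{r,c}Y_{rc},\qquad
Y_{rc}=\max\big\{0,\ \mathbb{X}_{rc}-\log_2(1+2^{-z_0}\mathbb{Z}_{rc})\big\}.
\end{equation}
The score $Y(o,c)=X-\log_2(1+2^{-z_0}Z)$ of an object lies in $(X-1,X]$ and decreases in $Z$. Hence $Y_{rc}=\max\{Y(o,c):R(o,c)=r\}$, and the positive part in \eqref{eq:Y} affects only the empty registers.

\subsection{Statistical analysis of a register}
Following \cite{Al19}, we first undo the rounding. Attach to each pair $(o,c)$ an independent variable $W$, uniform on $(0,1)$, and put
\[
\xi(o,c)=-\log\Big(2^{-X}\big(1+2^{-z_0}(Z+W)\big)\Big).
\]
Given $X=k$, the argument of the logarithm is uniform on $(2^{-k},2^{1-k})$, an interval of length $P(X=k)$. It is therefore uniform on $(0,1)$. Thus the $\xi(o,c)$ are independent standard exponential variables, independent of the $R(o,c)$. Moreover,
\begin{equation}\label{eq:round}
0<\lambda_0Y(o,c)-\xi(o,c)=\log\Big(1+\frac{2^{-z_0}W}{1+2^{-z_0}Z}\Big)<2^{-z_0}.
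\end{equation}
Define the unrounded registers and their average by
\[
M_{rc}=\max\{\xi(o,c):R(o,c)=r\},\qquad \mathcal{M}=\frac1{a_0}\sum_{r,c}M_{rc}.
\]
(In the notation of \cite{Al19}, $\mathcal{M}=\lambda_0\bar{\mathcal{Y}}$.) The bounds \eqref{eq:round} pass, as weak inequalities, to maxima and to averages. For $y\geq0$, each object independently pushes $M_{rc}$ above $y$ with probability $p_0e^{-y}$. This gives the law of $M_{rc}$, and the last integral in \eqref{eq:h} is then $\int_0^\infty P(M_{rc}>y)\,dy$. We record these facts.

\begin{lemma}\label{lem}
We have $0\leq\lambda_0\mathcal{Y}-\mathcal{M}\leq2^{-z_0}$. For every register,
\[
P(M_{rc}\leq y)=(1-p_0e^{-y})^{F_0}\quad(y\geq0),\qquad E(M_{rc})=\hN{p_0}(F_0).
\]
\end{lemma}

\section{Confidence intervals for $F_0$}\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.1]{Al19}, corrected}]\label{thm}
Let $h_d,h_u>0$, and put
\[
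L=\hN{p_0}^{-1}\big(\lambda_0\mathcal{Y}-h_d-2^{-z_0}\big),\qquad
U=\hN{p_0}^{-1}\big(\lambda_0\mathcal{Y}+h_u\big).
\]
For every $F_0\geq1$, the intervals $(L,+\infty)$, $(0,U)$ and $(L,U)$ contain $F_0$ with probability at least $\alpha_+$, $\alpha_-$ and $\alpha_++\alpha_--1$ respectively, where
\begin{align*}
\alpha_+&=1-\exp\Big(-a_0\big[(h_d+\gamma)t_+-\log\Gamma(1-t_+)\big]\Big),& t_+&=1-\psi^{-1}(-h_d-\gamma),\\
\alpha_-&=1-\exp\Big(-a_0\big[(h_u-\gamma)t_--\log\Gamma(1+t_-)\big]\Big),& t_-&=\psi^{-1}(h_u-\gamma)-1 .
\end{align*}
\end{theorem}

Recall \emph{Chebyshev's covariance inequality}: if $V$ is a real random variable and $f,g\geq0$ are monotone in the same direction, then
\[
E\big(f(V)g(V)\big)\geq E\big(f(V)\big)\,E\big(g(V)\big),
\]
and the inequality is reversed if they are monotone in opposite directions. Indeed, for an independent copy $V'$, the sign of $(f(V)-f(V'))(g(V)-g(V'))$ orders the two nonnegative variables $f(V)g(V)+f(V')g(V')$ and $f(V)g(V')+f(V')g(V)$, and hence their expectations.

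\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\mu=\hN{p_0}(F_0)$. It is enough to show that
\begin{equation}\label{eq:mgf}
E\big(e^{ta_0(\mathcal{M}-\mu)}\big)\leq\big(\Gamma(1-t)e^{-\gamma t}\big)^{a_0}\qquad\text{for all }t<1 .
\end{equation}
Indeed, $0<t_+<1$ and $t_->0$, so Markov's inequality with $t=t_+$ and with $t=-t_-$ gives
\begin{equation}\label{eq:tails}
P(\mathcal{M}\geq\mu+h_d)\leq1-\alpha_+,\qquad P(\mathcal{M}\leq\mu-h_u)\leq1-\alpha_- .
\end{equation}
By Lemma~\ref{lem}, $L\geq F_0$ implies the first event and $U\leq F_0$ implies the second. The two-sided level follows by a union bound. We prove \eqref{eq:mgf} in two steps.

\medskip
\noindent\textbf{First step: one register.}
Let $T$ be a standard exponential variable. The Gumbel variable $G=-\log T$ has $E(e^{tG})=\Gamma(1-t)$ and $E(G)=\gamma$. Split it as $G=\varphi(T)+\rho(T)$, where
\[
\varphi(x)=\log\max\Big\{1,\ \frac{p_0}{1-e^{-x/F_0}}\Big\},\qquad
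\rho(x)=\log\min\Big\{\frac1x,\ \frac{1-e^{-x/F_0}}{p_0\,x}\Big\}.
\]
For $y\geq0$ we have $\varphi(T)\leq y$ exactly when $e^{-T}\leq(1-p_0e^{-y})^{F_0}$. Since $e^{-T}$ is uniform, $\varphi(T)$ has the law of $M_{rc}$, and so $\rho(T)$ has mean $\gamma-\mu$.

The function $\varphi$ is nonincreasing. So is $\rho$, because $1-e^{-x/F_0}$ is concave and vanishes at $0$. Whatever the sign of $t$, the inequalities of Chebyshev and Jensen now give
\[
\Gamma(1-t)=E\big(e^{t\varphi(T)}e^{t\rho(T)}\big)
\geq E\big(e^{t\varphi(T)}\big)E\big(e^{t\rho(T)}\big)
\geq E\big(e^{tM_{rc}}\big)\,e^{t(\gamma-\mu)},
\]
that is,
\begin{equation}\label{eq:one}
E\big(e^{t(M_{rc}-\mu)}\big)\leq\Gamma(1-t)e^{-\gamma t}.
\end{equation}

\medskip
\noindent\textbf{Second step: all the registers.}
Fix $c$ and $2\leq r\leq2^{r_0}$. Let $S=\sum_{j<r}M_{jc}$, and let $N$ be the number of objects with $R(o,c)=r$. Given $N=k$, the variables $M_{rc}$ and $S$ are independent: the first is produced by $k$ objects, and the second by the other $F_0-k$ objects, thrown uniformly on the other registers. An extra object never lowers a register. Hence
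\[
f(k)=E\big(e^{tM_{rc}}\mid N=k\big)\qquad\text{and}\qquad g(k)=E\big(e^{tS}\mid N=k\big)
\]
are monotone in opposite directions, and Chebyshev's inequality gives
\[
E\big(e^{t(M_{rc}+S)}\big)=E\big(f(N)g(N)\big)\leq E\big(e^{tM_{rc}}\big)E\big(e^{tS}\big).
\]
By induction on $r$ and the independence of the hash functions, $E(e^{ta_0\mathcal{M}})\leq\prod_{r,c}E(e^{tM_{rc}})$. Together with \eqref{eq:one}, this is \eqref{eq:mgf}.
\end{proof}

\subsection{Relation to extreme value theory}
In \cite[Section~4.1]{Al19} the Gumbel law is recognized as a limit. The splitting above contains this limit, since
\[
\varphi(T)-\log(p_0F_0)-G=\log\max\Big\{\frac{T}{p_0F_0},\ \frac{T/F_0}{1-e^{-T/F_0}}\Big\}
\]
is integrable and decreases to $0$ as $F_0\to\infty$. Its mean thus tends to $0$, and $\varphi(T)-\mu\to G-\gamma$ almost surely. By Fatou's lemma, the right-hand side of \eqref{eq:one} is the smallest bound that is valid for all $F_0$.

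\section{Discussion of the original proof and statement}\label{sec:disc}
Nothing in this section is needed for Theorem~\ref{thm}.

\subsection{The centering}
The inequalities \eqref{eq:tails} are exactly those to which \cite{Al19} reduces its theorem. In \cite[Section~B.2]{Al19}, however, they are derived with $\mu$ replaced by the conditional mean of $\mathcal{M}$ given the numbers of objects in the registers. The two means agree when $r_0=0$, but not in general. For $F_0=2$ and $r_0=c_0=1$, the conditional mean is $3/4$ if the two objects share a register and $1$ otherwise. The conditional bounds do not account for this fluctuation. The proof above shows that it can be included with no loss in the constants.

\subsection{The three corrections}
The endpoints printed in \cite[Theorem~4.1]{Al19} are
\[
L^*=\hN{p_0}^{-1}(\lambda_0\mathcal{Y}-h_d),\qquad
U^*=\hN{p_0}^{-1}\big(\lambda_0\mathcal{Y}+h_u+2^{-z_0}/\lambda_0\big).
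\]
Since $U^*\geq U$, Theorem~\ref{thm} implies the printed upper bound. Since $\lambda_0<1$, it also implies that both printed endpoints are valid once $\mathcal{Y}$ is replaced by $\mathcal{Y}-2^{-z_0}/\lambda_0$.

To see that corrections are needed, let $c_0\to\infty$ with the other parameters fixed. Then $\alpha_\pm\to1$ (Appendix~\ref{app}), and $\mathcal{Y}\to E(Y_{11})$ by the law of large numbers.

\begin{description}
\item[Rounding] By \eqref{eq:round}, the bias $b=\lambda_0E(Y_{11})-\mu$ is strictly positive. If $h_d<b$, then $P(L^*<F_0)\to0$, although the claimed level tends to $1$. For example, when $F_0=1$ and $r_0=z_0=0$, no register is empty and $b=2\log2-1>0.38$. So the lower endpoint needs an allowance for rounding.

\item[Empty registers] The computations in \cite[Section~B.2]{Al19} give an empty register the value $0$, as we do, but the querying algorithm there omits the positive part in \eqref{eq:Y}. Suppose it is omitted, and take $F_0=r_0=1$, $z_0=4$ and $h_u=0.1$. Then
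\[
\lambda_0E(Y_{11})+h_u+\frac{2^{-z_0}}{\lambda_0}
\leq\frac12\Big(1+\frac1{16}-\log\frac{31}{16}\Big)+0.1+\frac1{16\log2}<0.4<\frac12=\mu ,
\]
so $P(U^*>F_0)\to0$.

\item[Two-sided level] The printed value $\alpha_++\alpha_-$ tends to $2$. This is a misprint, as \cite[Section~7.5]{Al19} works with $\alpha_++\alpha_--1$.
\end{description}

\section{Conclusions}
Aletti's confidence levels follow from two monotonicity properties. A register is less dispersed than a Gumbel variable, and the registers of one hash function compete for the same objects. Neither property requires $F_0$ to be large, which explains why the bounds of the limiting law hold from the first object of the stream.

\appendix
\section{Facts on the special functions}\label{app}
For $y>0$, the last integrand in \eqref{eq:h} is continuous and strictly increasing in $x$. It vanishes at $x=0$, tends to $1$ as $x\to\infty$, and is at most $\lceil x\rceil pe^{-y}$. By dominated and monotone convergence, $\hN{p}$ is a continuous increasing bijection of $[0,\infty)$.

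For a standard exponential $T$ and $t<1$, the identity $E(T^{-t})=\Gamma(1-t)$ is Euler's integral, and $E(-\log T)=-\Gamma'(1)=\gamma$.

The function $\psi$ is an increasing bijection from $(0,\infty)$ onto $\mathbb{R}$ with $\psi(1)=-\gamma$. Hence $0<t_+<1$ and $t_->0$. The functions $(h_d+\gamma)t-\log\Gamma(1-t)$ and $(h_u-\gamma)t-\log\Gamma(1+t)$ vanish at $0$ and have positive derivative on $[0,t_+)$ and $[0,t_-)$ respectively. The two brackets in Theorem~\ref{thm} are therefore positive, and $\alpha_\pm\to1$ as $a_0\to\infty$.

\end{document}
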